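# A Sharp Memory Threshold for OASIS, and Its Divergence on Well-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

OASIS scales the gradient by a moving average of Hutchinson estimates of the Hessian diagonal, and sets its learning rate from a local smoothness estimate. Its linear convergence is known only when the averaging parameter $\beta_2$ is extremely close to one. We determine how close it has to be. Let the objective be $L$-smooth and $\mu$-strongly convex, let the preconditioner have entries in $[\alpha,\Gamma]$, and put $\chi=\Gamma L/(\alpha\mu)$. If $1-\beta_2\le 1/(100\chi)$, OASIS needs $O(\chi\log(1/\varepsilon))$ iterations, improving on the known $O(\chi^2\log(1/\varepsilon))$. When $[\alpha,\Gamma]\subseteq[\mu,L]$ and $\Gamma/\alpha$ exceeds an absolute constant, both the rate and the threshold are optimal up to constants. In particular, for $1-\beta_2\ge C/\chi$ there is a function on $\mathbb R^{11}$ on which the iterates escape to infinity, although every diagonal estimate is exact. We also show that the noise in the estimates causes failure on its own. For every $\beta_2<1$ there are quadratics, with condition number arbitrarily close to one, on which the expected loss grows exponentially from almost every starting point.

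## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}F(w),\tag{1}$$

where $F$ is $L$-smooth and $\mu$-strongly convex, with minimizer $w^*$, optimal value $F^*$ and condition number $\kappa=L/\mu$.

The OASIS method of Jahani et al. [1] adapts both the direction and the length of its steps. The direction is scaled by a diagonal matrix with entries between a truncation level $\alpha$ and a bound $\Gamma$. This matrix is a moving average of Hessian diagonal estimates, with a memory of about $1/(1-\beta_2)$ iterations. The learning rate follows the rule of Malitsky and Mishchenko [2], evaluated in the current weighted norm.

Each ingredient is safe alone. The learning rate rule converges in any fixed norm [2], and the preconditioner works for every $\beta_2$ with a small fixed learning rate [1, 6]. Much less is known about their combination. Write

$$\chi:=\frac{\Gamma L}{\alpha\mu}.$$

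Theorem 4.9 of [1] gives the contraction factor $1-1/(2\chi^2)$. Its hypothesis forces $1-\beta_2\le 1/(4\chi^2)$, and even $1-\beta_2\le1/(4\chi^4)$ when $L=1$. For other $\beta_2$, the bound in [1, Theorem 4.6] contains a term that is controlled only by assuming bounded iterates. The experiments in [1], however, are insensitive to $\beta_2$. This raises the question of whether the restriction belongs to the proof or to the method.

Our contributions are as follows.

- ***Improved Guarantee.*** The condition $1-\beta_2\le1/(100\chi)$ suffices, and it gives the factor $1-1/(7\chi)$ (Theorem 4.3). The order of this rate is optimal (Proposition 4.4).
- ***Matching Divergent Example.*** If $1-\beta_2\ge C/\chi$, the iterates can grow exponentially (Theorem 4.5). Every fixed $\beta_2<1$ therefore fails at condition number $O((1-\beta_2)^{-1/2})$.
- ***Failure on Quadratics.*** For every $\beta_2<1$ and $\alpha>0$, OASIS diverges in expectation on a quadratic whose Hessian is arbitrarily close, in relative terms, to a multiple of the identity (Theorem 4.7). No condition on $\beta_2$ in terms of $\kappa$ alone can guarantee convergence.

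**Notation.** For $P\succ0$, let $\|x\|_P^2=x^TPx$ and $\|x\|_P^*=\|x\|_{P^{-1}}$. Unmarked norms are Euclidean or spectral, and $\odot$ is the entrywise product. We write $g_k=\nabla F(w_k)$ and $s_k=w_k-w_{k-1}$.

## 2 Related Work

**Diagonal Scaling.** Hutchinson's diagonal estimator [4] was used as a preconditioner in AdaHessian [5], which averages its squares. OASIS averages the signed estimates instead. Sadiev et al. [6] obtain $O(\chi\log(1/\varepsilon))$ iterations with this preconditioner for every $\beta_2$, but their learning rate is of order $\alpha/L$ and requires knowledge of $L$. Sufficient conditions and schedules for $\beta_2$ in other scaled methods appear in [7, 8]. We know of no earlier necessary condition on $\beta_2$ for OASIS.

**Adaptive Learning Rate.** The rule of [2] was sharpened in [3], which also shows that it can diverge if its growth restriction is removed. Our examples keep that restriction. Our upper bound transfers inequality (12) of [3] to a changing norm; the two divergence theorems are the main new results.

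**Divergent Examples.** Reddi et al. [9] showed that Adam can fail for a fixed $\beta_2$. See [10] for strongly convex examples and [11] for the role of a problem-dependent $\beta_2$. Those examples rely on online or sampled gradients, whereas our gradients are exact. Designing a trajectory first and fitting a function to it afterwards is an established technique [12, 13, 14]. We use the interpolation theorem of [12]. Lemma A.3 adapts a standard net argument for compressible vectors [15].

## 3 OASIS

The deterministic method [1, Algorithm 1] takes $w_0$, $\eta_0>0$ and a diagonal matrix $D_0$, and sets $\theta_0=+\infty$. For $k\ge0$ it performs

$$w_{k+1}=w_k-\eta_kP_k^{-1}g_k,\qquad (P_k)_{ii}=\max\{|(D_k)_{ii}|,\alpha\}.\tag{2}$$

For $k\ge1$ it draws an independent vector $z_k$ of uniform signs, called the probe, and uses

$$D_k=\beta_2D_{k-1}+(1-\beta_2)\operatorname{diag}(v_k),\qquad v_k=z_k\odot\nabla^2F(w_k)z_k,\tag{3}$$

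$$\eta_k=\min\{\sqrt{1+\theta_{k-1}}\,\eta_{k-1},\,r_k\},\qquad r_k=\frac{\|s_k\|_{P_k}}{2\|g_k-g_{k-1}\|^*_{P_k}},\qquad\theta_k=\frac{\eta_k}{\eta_{k-1}}.\tag{4}$$

The matrix $P_k$ is called $\hat D_k$ in [1]. The method stops if it reaches $w^*$. We will use two consequences of (4): $\eta_1=r_1$, and $\min_{1\le j\le k}r_j\le\eta_k\le r_k$.

## 4 Theoretical Analysis

We work under the hypotheses of the strongly convex analysis in [1]. All proofs are in Appendix A.

**Assumption 4.1.** $F$ is twice continuously differentiable, and $\mu I\preceq\nabla^2F\preceq LI$ with $\mu>0$.

**Assumption 4.2.** $\Gamma\ge\alpha$, $\|D_0\|\le\Gamma$, and $\|v_k\|_\infty\le\Gamma$ for all $k\ge1$.

The choice $\Gamma=\max\{\alpha,\|D_0\|,\sqrt dL\}$ is always valid. If the Hessians at the iterates are diagonal, then $v_k$ is the exact diagonal and the factor $\sqrt d$ can be dropped.

### 4.1 Long Memory

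**Theorem 4.3.** *Suppose that Assumptions 4.1 and 4.2 hold and that $1-\beta_2\le1/(100\chi)$. Then, for every sequence of probes and all $k\ge3$,*

$$\Psi_{k+1}\le\Big(1-\frac1{7\chi}\Big)\Psi_k,$$

*where $\Psi_{k+1}=\|w_{k+1}-w^*\|_{P_k}^2+0.47\,\|s_{k+1}\|_{P_k}^2+\eta_k(2+\frac32\theta_k)(F(w_k)-F^*)$.*

The next two results concern the parameter range

$$0<\mu\le\alpha,\qquad C\alpha\le\Gamma\le L,\tag{5}$$

where $C$ is a sufficiently large absolute constant. This range includes $[\alpha,\Gamma]=[\mu,L]$ whenever $\kappa\ge C$.

**Proposition 4.4.** *Assume (5). For every $\beta_2\in[0,1]$ and $K\ge1$ there are a function on $\mathbb R^2$ and an initialization with $w_0\neq w^*$ such that Assumption 4.1 holds, Assumption 4.2 holds up to iteration $K$, and*

$$\|w_k-w^*\|=\Big(\frac{\chi-16}{\chi+16}\Big)^k\|w_0-w^*\|\qquad(0\le k\le K).$$

### 4.2 Short Memory

**Theorem 4.5.** *Assume (5), and let $\beta_2\in[0,1)$ satisfy $1-\beta_2\ge C/\chi$. There are $F\in C^\infty(\mathbb R^{11})$, $w_0$ and $\eta_0$ with the following properties. The matrix $D_0:=\nabla^2F(w_0)$ is diagonal. For every sequence of probes, Assumptions 4.1 and 4.2 hold, every $v_k$ is the exact Hessian diagonal, and*

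$$\|w_k\|\ge c\,2^{k/(C\chi)}\qquad\text{for some }c>0\text{ and all }k\ge0.$$

Two coordinates of the trajectory follow an expanding square spiral. On each side of the spiral the learning rate grows until the iterate overshoots. The other nine coordinates then act as a brake and keep the learning rate small for about $\chi$ iterations. This is long enough for the preconditioner to change by a constant factor, which redirects the next side outward.

**Remark 4.6.**

1. In the range (5), Theorems 4.3 and 4.5 locate the threshold at $1-\beta_2=\Theta(1/\chi)$.
2. Given any $\beta_2<1$ and $\alpha>0$, take $\mu=\alpha$, $\Gamma=L$ and $\kappa=C(1-\beta_2)^{-1/2}$ to obtain divergence. With the same choice of $\mu$ and $\Gamma$, convergence is guaranteed for $\kappa\le\frac1{10}(1-\beta_2)^{-1/2}$.
3. The truncation is never active in the example, so lowering $\alpha$ does not help.
4. The boundedness hypothesis in [1, Remark 4.7] does not follow from the other assumptions.

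### 4.3 Quadratic Objectives

Theorem 4.5 uses a rapidly varying Hessian and a particular initialization. The next result needs neither.

**Theorem 4.7.** *Let $\beta_2\in[0,1)$, $\alpha>0$ and $\kappa_0>1$. For every sufficiently large $t$ there is a quadratic $F(w)=\frac12w^THw$, with $L/\mu\le\kappa_0$ and with $d$ and $L/\alpha$ polynomial in $t$, that has the following property. For all $w_0,\eta_0,D_0$ with $w_1\ne0$ and $\|D_0\|\le2L$, and all $K\ge2$,*

$$\Pr\big(\|w_{k+1}\|\ge t\|w_k\|>0\ \text{ for all }2\le k\le K\big)\ge(1-t^{-1/2})^K.$$

*In particular, $\mathbb E[F(w_k)]\ge c\,t^k$ for some $c>0$ and all $k\geq3$.*

**Remark 4.8.** The cause is the signed average in (3). Normalize $L\approx1$. At each iteration, a fraction of order $\alpha$ of the entries of $D_k$ lands in $[-\alpha,\alpha]$. The learning rate reacts to the mean of the entries of $P_k^{-1}$, which is $O(\log(1/\alpha))$. The squared length of the step is governed by the mean of the entries of $P_k^{-2}$, which is of order $1/\alpha$.

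## 5 Final Remarks

In the range (5), the restriction on $\beta_2$ in [1] can be relaxed to $1-\beta_2=O(1/\chi)$ and no further. Below this threshold, OASIS matches the rate known for a tuned fixed learning rate. Above it, the method can diverge.

These are worst-case statements with large constants, and they do not conflict with the experiments in [1]. Three questions remain open:

1. What is the exact threshold outside (5), for example when $\Gamma$ is of order $\sqrt dL$?
2. Can the divergence in Theorem 4.5 occur on an open set of starting points?
3. Is the divergence on quadratics almost sure? Theorem 4.7 gives it in expectation, and with high probability on any prescribed finite horizon.

## References

[1] M. Jahani, S. Rusakov, Z. Shi, P. Richtárik, M. W. Mahoney, M. Takáč. Doubly adaptive scaled algorithm for machine learning using second-order information. arXiv:2109.05198.

[2] Y. Malitsky, K. Mishchenko. Adaptive gradient descent without descent. arXiv:1910.09529.

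[3] Y. Malitsky, K. Mishchenko. Adaptive proximal gradient method for convex optimization. arXiv:2308.02261.

[4] C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.* 57, 2007.

[5] Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, M. W. Mahoney. AdaHessian: an adaptive second order optimizer for machine learning. *AAAI*, 2021.

[6] A. Sadiev, A. Beznosikov, A. J. Almansoori, D. Kamzolov, R. Tappenden, M. Takáč. Stochastic gradient methods with preconditioned updates. arXiv:2206.00285.

[7] D. A. Pasechnyuk, A. Gasnikov, M. Takáč. Effects of momentum scaling for SGD. arXiv:2210.11869.

[8] S. Chezhegov et al. Local methods with adaptivity via scaling. arXiv:2406.00846.

[9] S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. arXiv:1904.09237.

[10] R. Wang, D. Klabjan. Divergence results and convergence of a variance reduced version of ADAM. arXiv:2210.05607.

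[11] Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092.

[12] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. arXiv:1502.05666.

[13] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[14] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.

[15] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.

[16] Y. Q. Yin, Z. D. Bai, P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 1988.

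## A Theoretical Results and Proofs

Throughout, $\zeta:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

### A.1 Proof of Theorem 4.3

Since $\alpha I\preceq P_k\preceq\Gamma I$, every $r_k$ lies in $[\frac\alpha{2L},\frac\Gamma{2\mu}]$. Hence so does $\eta_k$ for $k\ge1$, and $\theta_k\le\chi$ for $k\ge2$. By (3),

$$\|P_k-P_{k-1}\|\le2(1-\beta_2)\Gamma\le\frac{\Gamma}{50\chi}\le\frac\alpha{50}.$$

Thus $P_k\preceq1.02P_{k-1}$ and $P_{k-1}\preceq1.02P_k$.

Put $f_k=F(w_k)-F^*$, $a_k=\|s_k\|^2_{P_{k-1}}$, $e_k=\|w_k-w^*\|^2_{P_{k-1}}$ and $y=g_k-g_{k-1}$. Using $P_{k-1}^{-1}g_{k-1}=-s_k/\eta_{k-1}$,

$$\eta_k^2\|g_k\|^2_{P_{k-1}^{-1}}=\eta_k^2\|y\|^2_{P_{k-1}^{-1}}-\eta_k\theta_k\langle y,s_k\rangle-\eta_k\theta_k\langle g_k,s_k\rangle.$$

The left side is at least $a_{k+1}/1.02$. The first term on the right is at most $1.02^2a_k/4$, because $\eta_k\le r_k$. By convexity, $\langle y,s_k\rangle\ge0$ and $-\langle g_k,s_k\rangle\le f_{k-1}-f_k$. Multiplying by $3/2$ gives

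$$1.47\,a_{k+1}\le0.4\,a_k+\tfrac32\eta_k\theta_k(f_{k-1}-f_k).\tag{6}$$

Next, strong convexity and $\mu\eta_k\ge\Gamma/(2\chi)$ give

$$\begin{aligned}e_{k+1}&=\|w_k-w^*\|^2_{P_k}-2\eta_k\langle g_k,w_k-w^*\rangle+a_{k+1}\\&\le e_k-\Big(\mu\eta_k-\frac{\Gamma}{50\chi}\Big)\|w_k-w^*\|^2-2\eta_kf_k+a_{k+1}\\&\le\Big(1-\frac{0.48}\chi\Big)e_k-2\eta_kf_k+a_{k+1}.\end{aligned}$$

Adding (6), we obtain

$$\Psi_{k+1}\le\Big(1-\frac{0.48}\chi\Big)e_k+0.4\,a_k+\tfrac32\eta_k\theta_kf_{k-1}.$$

Here $0.4\le\frac67\cdot0.47$, and by (4),

$$\tfrac32\eta_k\theta_k\le\tfrac32\eta_{k-1}(1+\theta_{k-1})=\Big(1-\frac1{4+3\theta_{k-1}}\Big)\eta_{k-1}\big(2+\tfrac32\theta_{k-1}\big).$$

For $k\ge3$ we have $4+3\theta_{k-1}\le7\chi$. Each of the three terms therefore contracts by the stated factor. ∎

### A.2 Lemmas Regarding Interpolation

**Lemma A.1.** *Let $B\succ0$, and let $(w_k,g_k,f_k)_{k\ge0}$ satisfy, for all $i,j$,*

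$$\Delta_{ij}:=f_j-f_i-\langle g_i,w_j-w_i\rangle\ge c_1\|w_i-w_j\|_B^2,\qquad\|g_i-g_j\|_B^*\le c_2\|w_i-w_j\|_B,\tag{7}$$

*where $c_1,c_2>0$. Then some $\Phi$ with $\nabla\Phi(w_k)=g_k$ for all $k$ is $c_1$-strongly convex and $C_1$-smooth in the norm $\|\cdot\|_B$, where $C_1=c_1+(c_1+c_2)^2/c_1$.*

*Proof.* By a linear change of variables, assume $B=I$. By [12, Corollary 1], finitely many triples are interpolated by an $L'$-smooth convex function if and only if $\Delta_{ij}\ge\|g_i-g_j\|^2/(2L')$ for all $i,j$. After subtracting $\frac{c_1}2\|w\|^2$ from the data, this holds with $L'=(c_1+c_2)^2/c_1$. By Arzelà–Ascoli, the interpolants of the first $n$ triples have a subsequence converging in $C^1$ on compact sets. Add $\frac{c_1}2\|w\|^2$ to the limit. ∎

**Lemma A.2.** *Let $\Phi$ be $2\mu$-strongly convex and $L/2$-smooth. Let $w_k$ be points with pairwise distances greater than $2r>0$, and let $\mu I\prec H_k\prec LI$. Then there is $F\in C^\infty$ satisfying Assumption 4.1 with $\nabla F(w_k)=\nabla\Phi(w_k)$ and $\nabla^2F(w_k)=H_k$ for all $k$.*

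*Proof.* Mollify $\Phi$ at radius $\delta$. This preserves the curvature bounds and changes each gradient by at most $L\delta$. Restore the gradient at each $w_k$ by adding a linear function of $w-w_k$ multiplied by $\zeta(\|w-w_k\|/r)$. These corrections have disjoint supports and Hessians of norm $O(L\delta/r)$. For small $\delta$, the result $F_1$ satisfies $\mu I\prec\nabla^2F_1\prec LI$.

Now put $u=w-w_k$ and $M_k=H_k-\nabla^2F_1(w_k)$. For each $k$, add

$$\tfrac12\,u^TM_ku\;\zeta\big((\|u\|/\delta_k)^{\tau_k}\big),\qquad 0<\delta_k\le r,\quad0<\tau_k<1.$$

The cutoff equals one near $u=0$. Its first and second derivatives are $O(\tau_k/\|u\|)$ and $O(\tau_k/\|u\|^2)$. On the ball $\|u\|\le\delta_k$, the new Hessian is therefore a convex combination of $H_k$ and $\nabla^2F_1(w_k)$, up to an error that tends to zero with $\delta_k$ and $\tau_k$. Choose these small enough. ∎

### A.3 Proof of Proposition 4.4

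Let $\Phi(x,y)=\mu x^2+\frac L4y^2$ and $D=\operatorname{diag}(\Gamma/2,2\alpha)$. The eigenvalues of $D^{-1}\nabla^2\Phi$ are $\lambda_1=4\mu/\Gamma$ and $\lambda_2=L/(4\alpha)$, with ratio $\lambda_2/\lambda_1=\chi/16>3$.

With preconditioner $D$ and constant learning rate $\eta=2/(\lambda_1+\lambda_2)$, each step multiplies the two coordinates by $\pm(\chi-16)/(\chi+16)$. Hence $r_k$ does not depend on $k$. As $w_0$ varies, $r_k$ takes every value in $(\frac1{2\lambda_2},\frac1{2\lambda_1})$, and this interval contains $\eta$. Choose $w_0$ so that $r_k=\eta$, and set $\eta_0=\eta$ and $D_0=D$.

Apply Lemma A.2 at the points $0,w_0,\dots,w_K$, prescribing the Hessian $D$ at each. Then $w^*=0$ and $D_k=D$ for $k\le K$, so OASIS follows this trajectory. ∎

### A.4 Proof of Theorem 4.5

We first build a normalized trajectory $w_k=(x_k,b_k,q_k)\in\mathbb R^2\times\mathbb R\times\mathbb R^8$ with its gradients, preconditioners and learning rates. We then fit a function to it and rescale.

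The construction uses a small absolute constant $\epsilon$ and a parameter $h>0$ that is sufficiently small in terms of $\epsilon$. Constants in $O(\epsilon)$ are absolute. All other implied constants, including those in $\lesssim$ and $\asymp$, depend only on $\epsilon$.

**Step 1: Learning rates.** Let $T=\lfloor\epsilon^2/h\rfloor$ and

$$\eta_0=80h,\qquad\eta_1=\tfrac83h,\qquad\eta_2=\tfrac43h,\qquad\eta_3=\dots=\eta_T=h.$$

Thus $\theta_1=\frac1{30}$, $\theta_2=\frac12$, $\theta_3=\frac34$, and $\theta_k=1$ for $4\le k\le T$. For $k>T$ put $\theta_k=\sqrt{1+\theta_{k-1}}$, stopping at the first $N$ for which

$$S:=\eta_{T+1}+\dots+\eta_{N-1}\ge1.$$

Extend $\eta_0,\dots,\eta_{N-1}$ periodically to $k\in\mathbb Z$. We call the indices $mN\le k<(m+1)N$ *period $m$*.

We have $\theta_{T+1}=\sqrt2$, and $1.5\le\theta_k\le1.62$ for $T+2\le k<N$. Consequently

$$1\le S\le3,\qquad\eta_{N-1}\ge S/3,\qquad\eta_{N-2}\ge1/5,\qquad N\lesssim1/h.$$

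Put $t_k=\eta_0+\dots+\eta_{k-1}$, so that $t_{T+1}\le2\epsilon^2$ and $t_N\le4$.

The growth bound in (4) is attained for $T<k<N$. It also holds for $1\le k\le T$ and $k=N$, where $\theta_k\le1$. So (4) generates these learning rates provided that, modulo $N$,

$$\eta_k=r_k\quad(1\le k\le T\text{ or }k=N),\qquad\eta_k\le r_k\quad(T<k<N).\tag{8}$$

**Step 2: The spiral.** Let $\nu=(\epsilon,1)$. For $0\le k<N$ define the gradient $p_k$ and the preconditioner $A_k$ of the first block by

$$p_k=\rho_k\nu,\qquad\rho_k=1-\epsilon t_k,\qquad A_k=\operatorname{diag}(a_k,a_k^{-1}),\qquad a_k=\epsilon^{2\min\{k,T\}/T-1}.$$

Let $R$ be the counterclockwise rotation by $\pi/2$. Since $2R-I$ is invertible, there is a unique $x_0$ for which the recursion $x_{k+1}=x_k-\eta_kA_k^{-1}p_k$ gives $x_N=2Rx_0$. Extend to all $k\in\mathbb Z$ by

$$x_{k+N}=2Rx_k,\qquad p_{k+N}=2Rp_k,\qquad A_{k+N}=RA_kR^T.$$

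The recursion then holds for every $k$. Each $A_k$ is diagonal, and $A_N=A_{N-1}=\operatorname{diag}(\epsilon,1/\epsilon)$. Hence every diagonal entry changes by a factor $1+O(h)$ per step.

The first $T+1$ steps move $x$ by at most $t_{T+1}\cdot2/\epsilon=O(\epsilon)$. In the remaining steps of the period, $A_k^{-1}p_k=(1,0)+O(\epsilon)$. Therefore $(2R-I)x_0=(-S,0)+O(\epsilon)$, which gives $x_0=\ell\,(1,2)+O(\epsilon)$ with $\ell=S/5$. The last step accounts for at least a third of $S$, so for $0\le k<N$,

$$\operatorname{dist}(x_k,\ell J)=O(\epsilon),\qquad p_k=(0,1)+O(\epsilon),\qquad\text{where }J=[-\tfrac73,1]\times\{2\}.\tag{9}$$

The slack that this block leaves in the inequality $\eta_k\le r_k$ is

$$\sigma_k=\|x_k-x_{k-1}\|_{A_k}^2-4\eta_k^2\|p_k-p_{k-1}\|^2_{A_k^{-1}}.$$

For $1\le k<N$ we have $p_k-p_{k-1}=-\epsilon\eta_{k-1}\nu$. Hence $\sigma_k=\eta_{k-1}^2\rho_k^2\,\nu^TA_k^{-1}\nu\,(1+O(h))$ for $1\le k\le T+1$, and so

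$$\sigma_k\asymp h^2,\qquad\sigma_{k+1}=\theta_k^2\sigma_k(1+O(h))\qquad(1\le k\le T).\tag{10}$$

For $T<k<N$ we have $\sigma_k=2\epsilon\eta_{k-1}^2(\rho_{k-1}^2-4\epsilon^2\eta_k^2)=2\epsilon\eta_{k-1}^2(1+O(\epsilon))>0$. Finally, $\sigma_N=2\epsilon\eta_{N-1}^2\rho_{N-1}^2-O(h^2)$, because $\eta_N=80h$. Since $1.62^2<3$,

$$\sigma_N\asymp1,\qquad\sigma_N\le3\sigma_{N-1}.\tag{11}$$

**Step 3: The brake.** The blocks $b$ and $q$ have the identity as preconditioner and double in each period: $b_{k+N}=2b_k$ and $q_{k+N}=2q_k$. For $\xi\in\{b,q\}$ we define the gradient as $\gamma_k^\xi=(\xi_k-\xi_{k+1})/\eta_k$, so that (2) holds. Put

$$\begin{aligned}E_k(\xi)&=4\eta_k^2\|\gamma^\xi_k-\gamma^\xi_{k-1}\|^2-\|\xi_k-\xi_{k-1}\|^2\\&=4\|\xi_{k+1}-(1+\theta_k)\xi_k+\theta_k\xi_{k-1}\|^2-\|\xi_k-\xi_{k-1}\|^2.\end{aligned}$$

Then $\eta_k\le r_k$ is equivalent to $E_k(b)+E_k(q)\le\sigma_k$, and equality corresponds to equality. Both sides are multiplied by four in each period, so it suffices to check $1\le k\le N$.

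*The block $q$.* Split $\mathbb R^8$ into two coordinate axes and three coordinate planes. We use lengths $u_k>0$ and angles $\psi_k\in[0,\pi/2]$, both chosen below.

- Set $q_k=0$ for $k=0$ and for $T<k<N$.
- Let $q_1$ and $q_2$ have lengths $u_1$ and $u_2$ and point along the two positive axes.
- For $3\le k\le T$, let $q_k=u_k(\cos\psi_k,\sin\psi_k)$ in plane number $k\bmod3$.

All entries are nonnegative, and any three consecutive vectors are pairwise orthogonal. Write $U_k=u_k^2$, $U_0=U_{T+1}=0$ and $m_k=4(1+\theta_k)^2-1$. We require

$$E_k(q)=(4\theta_k^2-1)U_{k-1}+m_kU_k+4U_{k+1}=\sigma_k\qquad(1\le k\le T).\tag{12}$$

Substituting $U_k=V_k\sigma_k/m_k$ turns (12) into $V=\mathbf 1-MV$, where $M$ has nonnegative entries. By (10), up to errors $O(h)$, the row sums of $M$ are

$$\tfrac1{1800},\qquad\tfrac4{45},\qquad\tfrac58+\tfrac3{20},\qquad\tfrac{64}{135}+\tfrac4{15}$$

for $k=1,2,3,4$, and at most $\frac7{15}$ for $k\ge5$. All are below $\frac45$. Thus $V\mapsto\mathbf 1-MV$ is a contraction of $[\frac15,1]^T$ into itself. Its fixed point solves (12) and gives $u_k\asymp h$ for $1\le k\le T$.

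The remaining values are

$$E_{T+1}(q)=7U_T\le\tfrac7{15}\sigma_T\le\sigma_{T+1},\qquad E_k(q)=0\quad(T+2\le k<N),\qquad E_N(q)=16U_1.$$

*The block $b$.* Let $b_0=a$, $b_1=-\frac78a$, and $b_k=0$ for $2\le k<N$. The values $\theta_1=\frac1{30}$ and $\theta_2=\frac12$ give $E_k(b)=0$ for $1\le k\le N-2$. Moreover,

$$E_{N-1}(b)=16a^2,\qquad E_N(b)=4a^2\big(4(\tfrac{15}8+\theta_N)^2-1\big)\ge52a^2.$$

Choose $a>0$ so that $E_N(b)+16U_1=\sigma_N$. By (11), $a\asymp1$ and $16a^2\le\frac{48}{52}\sigma_{N-1}$. This proves (8), whatever the angles are.

*The angles.* We choose them so that nearby points $q_i,q_j$ have nearby successors. Let $d_k=U_{k+1}-U_k$. Subtracting consecutive equations in (12) and using (10) gives

$$3d_{k-1}+15d_k+4d_{k+1}=O(h^3)\qquad(4\le k<T).$$

Summing absolute values yields $8\sum_{k=4}^{T-1}|d_k|\le O(Th^3)+3|d_3|+4|d_T|=O(h^2)$. Hence $\sum_{k=3}^T|u_{k+1}-u_k|\lesssim h$, where $u_{T+1}=0$.

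For $3\le k\le T$ define

$$\delta_k=\frac1Z\sum_{l=3}^T2^{-|k-l|}|u_{l+1}-u_l|,$$

with $Z>0$ chosen so that $\sum_k\delta_k=\pi/2$. Then $Z\lesssim h$, $|u_{k+1}-u_k|\le Z\delta_k$ and $\delta_{k+1}\le2\delta_k$. Set $\psi_3=0$ and $\psi_{k+1}=\psi_k+\delta_k$. For $3\le i<j\le T$ with $i\equiv j\pmod3$, we obtain

$$\|q_{i+1}-q_{j+1}\|\lesssim h(\psi_{j+1}-\psi_{i+1})\le2h(\psi_j-\psi_i)\lesssim\|q_i-q_j\|.\tag{13}$$

**Step 4: Interpolation.** We verify (7), with constants independent of $h$, for

$$B=\operatorname{diag}(I_2,h^{-1}I_9),\qquad g_k=(p_k,\gamma_k^b,\gamma_k^q),\qquad f_k=f_k^x+f_k^b+f_k^q.$$

The values $f_k^x,f_k^b,f_k^q$ are defined below. Write $\Delta^x_{ij},\Delta^b_{ij},\Delta^q_{ij}$ for the three corresponding parts of $\Delta_{ij}$.

*The block $x$.* In period $0$, let $\pi_k=\langle\nu,x_k\rangle$. Then $\pi_k-\pi_{k+1}\asymp\eta_k$ and $\rho_k-\rho_{k+1}=\epsilon\eta_k$. Let $\varphi'$ be the piecewise linear interpolant of $\varphi'(\pi_k)=\rho_k$, whose slopes are all $\asymp1$. Normalize $\varphi(\pi_0)=\ell$, and put $f_k^x=\varphi(\pi_k)$ and $f^x_{k+N}=4f_k^x$. Within period $0$,

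$$\|x_i-x_j\|\asymp|\pi_i-\pi_j|\asymp|t_i-t_j|,$$

and $\Delta^x_{ij}$ is the Bregman divergence of $\varphi$. Therefore

$$\Delta_{ij}^x\gtrsim\|x_i-x_j\|^2,\qquad\|p_i-p_j\|\lesssim\|x_i-x_j\|.\tag{14}$$

By scaling, (14) holds within every period.

Now let $i$ lie in period $0$ and $j$ in period $m\ne0$. By (9), $f_k^x=\ell+O(\epsilon)$ throughout period $0$. The second coordinate of any point of $(2R)^mJ$ is at most $\frac73\cdot2^m$. Using (9) again,

$$\Delta^x_{ij}\ge\ell\big(4^m+1-\tfrac73\cdot2^m\big)-O(\epsilon)\max\{1,4^m\}\gtrsim\max\{1,4^m\},$$

because $1-\frac73y+y^2\ge\frac1{12}$ for $0\le y\le\frac12$.

By scaling, $\Delta^x_{ij}\gtrsim4^{\max\{m,m'\}}$ for indices in any two periods $m\ne m'$. The norms of $x_i,x_j,p_i,p_j$ are $O(2^{\max\{m,m'\}})$, and $\Delta^x_{ij}+\Delta^x_{ji}=\langle p_i-p_j,x_i-x_j\rangle$. It follows that

$$\|x_i-x_j\|\asymp2^{\max\{m,m'\}}\qquad(m\neq m').\tag{15}$$

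Hence (14) holds for all $i,j$.

*The block $b$.* Let $\omega(b)=15b^2/(16\eta_0)$ for $b\ge0$ and $\omega(b)=b^2/(2\eta_1)$ for $b\le0$. Put $f_k^b=\omega(b_k)$. Both curvatures of $\omega$ are $\asymp1/h$.

We have $\gamma_i^b=\omega'(b_i)$ unless $i$ is the last index of its period $m$. In that case the discrepancy is $2^{m+1}a/\eta_{N-1}\lesssim2^m$. Also $\|x_i-x_j\|\gtrsim2^m$ for every $j\ne i$, by (15) and $\eta_{N-2}\ge\frac15$. Young's inequality now gives, for all $i,j$ and some $c>0$ independent of $h$,

$$\Delta^b_{ij}\ge\frac ch(b_i-b_j)^2-O(h)\|x_i-x_j\|^2,\qquad\sqrt h\,|\gamma_i^b-\gamma_j^b|\lesssim\|w_i-w_j\|_B.$$

For small $h$, the negative term is absorbed by (14).

*The block $q$.* Put $f_k^q=\|q_k\|^2/(2\eta_k)$. Since $\langle q_{i+1},q_i\rangle=0$ and $\langle q_{i+1},q_j\rangle\ge0$,

$$\Delta^q_{ij}\ge\frac{\|q_i\|^2}{2\eta_i}+\frac{\|q_j\|^2}{2\eta_j}-\frac{\langle q_i,q_j\rangle}{\eta_i}\gtrsim\frac{\|q_i-q_j\|^2}h.$$

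The last inequality uses two facts: $\eta_k\le\frac83h$ whenever $q_k\ne0$, and $\eta_i=\eta_j$ whenever $\langle q_i,q_j\rangle\ne0$.

It remains to show that $\sqrt h\,\|\gamma_i^q-\gamma_j^q\|\lesssim\|w_i-w_j\|_B$. In period $m$ we have $\|\gamma_k^q\|\lesssim2^m$, so (15) handles indices in different periods. By scaling, we may then assume $0\le i<j<N$. There are four cases.

- If $i=0$, then $|b_i-b_j|\ge a\asymp1$.
- If $i>T$, both gradients vanish.
- If $1\le i\le T$ and $q_i\perp q_j$, then $\|w_i-w_j\|_B\ge u_i/\sqrt h\gtrsim\sqrt h$.
- Otherwise $3\le i<j\le T$ and $i\equiv j\pmod 3$. Then $h(\gamma_i^q-\gamma_j^q)=(q_i-q_j)-(q_{i+1}-q_{j+1})$, and (13) applies.

This proves (7). Lemma A.1 provides a function $\Phi$, with constants $c_1$ and $C_1$ that are absolute because $\epsilon$ is.

**Step 5: Rescaling and the Hessians.** Choose

$$h=\frac{32C_1}{c_1\epsilon\chi},\qquad W=\operatorname{diag}\Big(\sqrt{\tfrac{2\mu}{c_1}}\,I_2,\ \sqrt{\tfrac{hL}{2C_1}}\,I_9\Big),\qquad\lambda=\frac{4\alpha C_1}{hL}.$$

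By (5), both $\chi$ and $L/\mu$ are at least $C$. For large $C$, the parameter $h$ is as small as required, and $\tilde\Phi(w)=\Phi(Ww)$ is $2\mu$-strongly convex and $L/2$-smooth. Define

$$\tilde w_k=W^{-1}w_k,\qquad\tilde\eta_k=\lambda\eta_k,\qquad D_k=\lambda W\operatorname{diag}(A_k,I_9)W=\operatorname{diag}\big(\tfrac{\epsilon\Gamma}4A_k,\ 2\alpha I_9\big).$$

This change of variables preserves the update in (2) and multiplies $r_k$ by $\lambda$. So (2) and (4) hold for $\tilde\Phi$ with $P_k=D_k$. For $C\ge8/\epsilon^2$, the diagonal entries of $D_k$ lie in $[2\alpha,\Gamma/4]$, so the truncation is inactive.

Finally, put $H_0=D_0$ and

$$H_k=D_{k-1}+\frac{D_k-D_{k-1}}{1-\beta_2}\qquad(k\ge1).$$

The relative change of $D_k$ per step is $O(h)=O(1/\chi)$, which is at most $(1-\beta_2)/4$ for large $C$. Each $H_k$ is therefore diagonal, with entries in $[\frac32\alpha,\frac12\Gamma]\subset(\mu,L)$.

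The points $\tilde w_k$, $k\ge0$, are uniformly separated, since $\|x_i-x_j\|\gtrsim h$. Lemma A.2 gives $F$ with the gradients of $\tilde\Phi$ and the Hessians $H_k$ at these points. For every probe, $z_k\odot H_kz_k$ is the diagonal of $H_k$, so (3) produces exactly $D_k$.

Thus OASIS, started from $(\tilde w_0,\tilde\eta_0,D_0)$, generates $\tilde w_k$. By (9), the norm of the first block is bounded away from zero in period $0$. It doubles every $N=O(\chi)$ iterations. ∎

### A.5 Proof of Theorem 4.7

Fix $\rho\in(0,\frac12]$ with $(1+\rho)/(1-\rho)\le\kappa_0$. For $\gamma>0$, call $x\in\mathbb R^d$ *compressible* if deleting at most $\gamma d$ coordinates leaves a vector of norm at most $\gamma\|x\|$.

**Lemma A.3.** *There is $\gamma=\gamma(\rho)>0$ such that, for every large $d=2n$, some $n\times n$ sign matrix $W$ has the following property. The matrix*

$$Q=\frac1{3\sqrt n}\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$$

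*satisfies $\|Q\|\le1$, and for each compressible $x$, at least $\gamma d$ coordinates of $(I+\rho Q)x$ have modulus at least $\gamma\|x\|/\sqrt d$.*

*Proof.* Draw the entries of $W$ independently and uniformly. Since $\|W\|/\sqrt n\to2$ in probability [16], we have $\|Q\|\le1$ with probability tending to one.

For a fixed unit $y\in\mathbb R^n$, the coordinates of $Wy$ are independent, with second moment one and fourth moment at most three. By the Paley–Zygmund inequality, each has modulus at least $\frac12$ with probability at least $\frac3{16}$. By Hoeffding's inequality, at least $n/8$ of them do, except with probability $e^{-n/128}$. The same holds for $W^T$.

One half of any unit $x^0\in\mathbb R^d$ has norm at least $1/\sqrt2$. Hence, except with probability $e^{-d/256}$, the vector $Qx^0$ has at least $d/16$ coordinates of modulus at least $1/(6\sqrt d)$.

The set of unit vectors with at most $\gamma d$ nonzero coordinates contains a $\gamma$-net of size at most $(3e/\gamma^2)^{\gamma d}$. For small $\gamma$, a union bound gives a $W$ for which $\|Q\|\le1$ and the preceding conclusion holds on the whole net.

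A compressible unit vector $x$ lies within $3\gamma$ of some net point $x^0$. Write

$$(I+\rho Q)x=\rho Qx^0+x^0+(I+\rho Q)(x-x^0).$$

The second term has at most $\gamma d$ nonzero coordinates. The third has norm at most $5\gamma$, so at most $(60\gamma/\rho)^2d$ of its coordinates exceed $\rho/(12\sqrt d)$ in modulus. At least $(\frac1{16}-\gamma-(60\gamma/\rho)^2)d$ coordinates of the sum therefore have modulus at least $\rho/(12\sqrt d)$. Take $\gamma$ small. ∎

Let $d$ be the least even integer with $d\ge t^{84}$, and let $H=\alpha t^{12}(I+\rho Q)$. We take $\mu$ and $L$ to be its extreme eigenvalues. Dividing $F$, $\alpha$ and $D_0$ by a common factor leaves the iterates unchanged. We may therefore assume

$$H=I+\rho Q,\qquad\alpha=t^{-12},\qquad d\ge\alpha^{-7},\qquad\|D_0\|\le3.$$

Implied constants below depend only on $\beta_2$ and $\rho$. Since $\|v_k\|=\|Hz_k\|\le2\sqrt d$, we have $\sum_i(D_k)_{ii}^2\le16d$ for every $k$.

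Call a nonzero vector $g$ *spread* if at least $\gamma d/2$ of its coordinates have modulus at least $t^{-3}\|g\|/\sqrt d$.

**Lemma A.4.** *Let $k\ge1$, and condition on $z_1,\dots,z_{k-1}$, which determine $w_k$, $s_k$ and $D_{k-1}$. Suppose that $s_k\neq0$ and $g_k\ne0$. For large $t$, the following statements all hold with probability at least $1-t^{-1/2}$.*

- *(a) $r_k\ge1/(4t)$.*
- *(b) The set $S_k=\{i:(P_k)_{ii}\le1/t\}$ has at most $\gamma d/2$ elements.*
- *(c) If $g_k$ is spread, then $\|P_k^{-1}g_k\|\gtrsim t^3\|g_k\|$.*
- *(d) If $k=1$, then $\|P_1^{-1}g_1\|\ge\|g_1\|/t$.*

*Proof.* Write $z=z_k$, $P=P_k$ and $\sigma=(1-\beta_2)\rho$. Then

$$X_i:=(D_k)_{ii}=\beta_2(D_{k-1})_{ii}+(1-\beta_2)+\sigma z_i(Qz)_i.$$

The variable $z_i(Qz)_i$ is distributed as a sum of $n$ independent signs divided by $3\sqrt n$. By the Berry–Esseen theorem, interval probabilities for $X_i$ differ by $O(d^{-1/2})=o(\alpha)$ from those of a Gaussian with the same mean and variance $\sigma^2/9$. Hence

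$$\Pr(|X_i|\le u)\lesssim u\qquad\text{for all }u\ge\alpha,\tag{16}$$

$$\Pr(|X_i|\le\alpha/2)\gtrsim\alpha\qquad\text{if }|(D_{k-1})_{ii}|\le8/\sqrt\gamma.\tag{17}$$

(a) Integrating (16) gives $\mathbb E[1/P_{ii}]\lesssim\log t$. By Markov's inequality, except with probability $O(\log t/t)$, the bound $\|y\|_{P^{-1}}^2\le t\|y\|^2$ holds for both $y=s_k$ and $y=Hs_k$. By Cauchy–Schwarz, $\|s_k\|_P\ge\|s_k\|^2/\|s_k\|_{P^{-1}}\ge\|s_k\|/\sqrt t$. Thus $r_k\ge\|s_k\|/(2t\|Hs_k\|)\ge1/(4t)$.

(b) By (16), $\mathbb E|S_k|\lesssim d/t$. The failure probability is therefore $O(1/t)$.

(c) At most $\gamma d/4$ indices satisfy $|(D_{k-1})_{ii}|>8/\sqrt\gamma$. So there is a set $\mathcal I$ of at least $\gamma d/4$ indices on which (17) applies and $|(g_k)_i|\ge t^{-3}\|g_k\|/\sqrt d$. Put

$$\psi(u)=\zeta(|u|/\alpha),\qquad Y=\sum_{i\in\mathcal I}\psi(X_i).$$

Then $\mathbb EY\gtrsim\alpha d$, and $Y$ is at most the number of $i\in\mathcal I$ with $P_{ii}=\alpha$.

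Flipping $z_j$ changes $X_i$ by $-2\sigma z_iQ_{ij}z_j$ for each $i\ne j$. Let $y_i=\sigma z_i\psi'(X_i)$ for $i\in\mathcal I$, and $y_i=0$ otherwise. By Taylor's formula and $\sum_iQ_{ij}^2\le1$, the flip changes $Y$ by at most

$$1+2|(Qy)_j|+O(\alpha^{-2}).$$

Since $\|Qy\|^2\le\|y\|^2\lesssim d\alpha^{-2}$, the Efron–Stein inequality gives $\operatorname{Var}Y\lesssim d\alpha^{-4}$. By Chebyshev's inequality, $Y\ge\mathbb EY/2$ except with probability $O(\alpha^{-6}/d)=O(\alpha)$. On this event,

$$\|P^{-1}g_k\|^2\ge Y\alpha^{-2}t^{-6}\|g_k\|^2/d\gtrsim t^6\|g_k\|^2.$$

(d) For $k=1$ we have $\mathbb EP_{ii}\lesssim1$. So $g_1^TPg_1\le t\|g_1\|^2$ except with probability $O(1/t)$. In that case

$$\|g_1\|^4\le(g_1^TPg_1)(g_1^TP^{-1}g_1)\le t\|g_1\|^3\|P^{-1}g_1\|.$$

The failure probabilities sum to $O(\log t/t)\le t^{-1/2}$. ∎

Call iteration $k$ *good* if (a)–(d) hold. If iterations $1,\dots,k$ are good, then $\eta_k\ge\min_{j\le k}r_j\ge1/(4t)$. We show that $g_{k+1}$ is then spread.

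*Suppose that $g_k$ is spread.* By (c),

$$\|s_{k+1}\|\gtrsim\eta_kt^3\|g_k\|\gtrsim t^2\|w_k\|.$$

For large $t$, this gives $\|w_{k+1}\|\ge t\|w_k\|$ and $\|w_{k+1}\|\ge\|s_{k+1}\|/2$. Outside $S_k$, the vector $s_{k+1}$ has norm at most $\eta_kt\|g_k\|\lesssim t^{-2}\|s_{k+1}\|$. Hence, outside $S_k$, the vector $w_{k+1}=w_k+s_{k+1}$ has norm $O(t^{-2})\|w_{k+1}\|$. By (b), $w_{k+1}$ is compressible. Lemma A.3 then shows that $g_{k+1}=Hw_{k+1}$ is spread.

*Suppose that $k=1$ and $g_1$ is not spread.* The set $S'=\{i:|(g_1)_i|\ge t^{-3}\|g_1\|/\sqrt d\}$ has fewer than $\gamma d/2$ elements. By (d),

$$\|s_2\|\ge\eta_1\|g_1\|/t\ge\|g_1\|/(4t^2).$$

Outside $S_1\cup S'$, the norm of $s_2$ is at most $\eta_1t^{-2}\|g_1\|\le\|s_2\|/t$. So $s_2$ is compressible.

By Lemma A.3, at least $\gamma d/2$ indices outside $S'$ satisfy $|(Hs_2)_i|\ge\gamma\|s_2\|/\sqrt d$. At these indices, $g_2=g_1+Hs_2$ has modulus at least $(\gamma-4/t)\|s_2\|/\sqrt d$. Since $\|g_2\|\le(4t^2+2)\|s_2\|$, the vector $g_2$ is spread for large $t$.

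The hypothesis $w_1\neq0$ gives $g_1\ne0$ and $s_1\neq0$. By induction and Lemma A.4, iterations $1,\dots,K$ are all good with probability at least $(1-t^{-1/2})^K$. On this event, $g_k$ is spread and $\|w_{k+1}\|\ge t\|w_k\|>0$ for $2\le k\le K$.

Finally, $w_2$ takes only finitely many values, so its nonzero values have norm at least some $c_0>0$. For $K\ge2$,

$$\mathbb E[F(w_{K+1})]\ge\tfrac14c_0^2\,t^{2(K-1)}(1-t^{-1/2})^K.$$

Since $t^2(1-t^{-1/2})\ge t$ for large $t$, the bound on the expected loss follows. ∎
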